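\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\begin{document}

\title{On the Number of Useful Dominated Players in Team Competitions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum competitions of $T$ rounds in which two teams simultaneously field one unused player per round. Jin, Tang and Chen proved that a team can profit from recruiting dominated players, who lose every match, and found how many it needs in the worst case. The number is $T-1$ if the team maximizes its wins, and $\lfloor T/2\rfloor$ if it plays for a majority.

We give a short proof that covers both cases, and every other nonconstant monotone utility, at once. It replaces their induction over auxiliary games by the pigeonhole principle and a single event of positive probability.

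We also give brief proofs of their equilibrium theorems for teams without redundant players, and for transitive teams under a monotone utility. Lastly, when the utility counts wins and $6$ divides $T$, we exhibit a competition in which dominated players are worth at least $T/18$. They had conjectured a bound of $1$.
\end{abstract}

\section{Introduction}

We study the \emph{team competitions} of Jin, Tang and Chen~\cite{JTC}. Two teams play $T$ matches, one after another. For each match they choose their players at the same time, knowing everything that happened earlier, and nobody may play twice. A team's payoff depends only on how many matches it wins.

A player who loses to every opponent is called \emph{dominated}. Such a player can still be useful, because fielding one makes the other team spend a player while one's own good players stay in reserve. This raises two questions:
\begin{enumerate}
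\item How many dominated players may a team need in order to get the full benefit?
\item How large can the benefit be?
\end{enumerate}
The first is answered by Theorem~4 of~\cite{JTC}, which we regard as the main theorem of that paper. Our aim is to prove it more simply.

\subsection{Our contributions}

Let $d$ be the largest number of rounds that Team~1 can lose while still avoiding its lowest payoff. For every nonconstant monotone utility, we show that $d$ dominated players always suffice and are sometimes necessary (Theorem~\ref{thm:main}).

Necessity is the substantial half, and the argument is as follows. Team~1 has $T$ regular players, Team~2 has $T+d$ players, and each regular player beats only the opponent with the same index. With fewer than $d$ recruits, Team~1 is the smaller team. So Team~2 always holds an index that Team~1 lacks, and it wins every round. With $d$ recruits, the teams hold the same indices. So Team~1 has a positive chance of guessing its opponent's index in every round, and then only its recruits lose.

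The full proof is in Subsection~\ref{sub:main} and needs nothing but the model. The rest of the paper is independent of it. Section~\ref{sec:uniform} gives brief proofs of Theorems~1 and~2 of~\cite{JTC}. Subsection~\ref{sub:gain} addresses the second question for the utility that counts wins.

\subsection{Related works}

The only earlier proof of the main theorem that we know is the original one~\cite{JTC}. It treats the two utilities separately, in four claims. For the hardest claim it defines a three-parameter family of games $\Gamma^C_{a,b}$, bounds their values by an induction with three cases, and then transfers the bound from their utility to the majority utility.

We keep the examples of~\cite{JTC} and their reason why $d$ recruits suffice. The idea that uniformly random play may pair equal indices also comes from there (see the proof of their Lemma~5). What we add is that this idea can be applied once, to the whole competition, so that the auxiliary games, the cases and the transfer all disappear. The counting argument likewise replaces their two-phase strategies for Team~2.

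Competitions without redundant players go back to Gale's games with finite resources~\cite{Gale}, in which uniformly random play is optimal. Ferguson and Melolidakis~\cite{FM} extend Gale's theorem to symmetric functions of the stage payoffs and to random payoffs. Konishi, Pan and Simeonov~\cite{KPS} obtain related results when players also choose their efforts. Aziz et al.~\cite{Aziz} study the computation of a best reply to a fixed line-up.

\section{The model}

Team~1 consists of $A_1,\ldots,A_m$ and Team~2 of $B_1,\ldots,B_n$. The following data and rules are known to both.
\begin{enumerate}
\item There are $T$ rounds, where $1\le T\le\min(m,n)$. In each round the teams simultaneously field one unused player each. Both then see the choices and the result.
\item $A_i$ beats $B_j$ with probability $P_{i,j}$, independently of the past, and loses otherwise.
\item If Team~1 wins $t$ rounds, it receives $U(t)$ and Team~2 receives $-U(t)$.
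\end{enumerate}
We call $U$ \emph{monotone} if it is nondecreasing. The two standard utilities are
\[
U_E(t)=t-T/2,\qquad U_M(t)=\operatorname{sign}(t-T/2).
\]
The \emph{value} of the competition is the largest expected payoff that Team~1 can guarantee. The \emph{uniformly random strategy} fields each unused player with equal probability in every round.

\subsection{Backward induction}

Suppose that $r$ rounds remain, Team~1 has $w\le T-r$ wins, and the available players of the two teams have index sets $S$ and $R$, each of size at least $r$. Write $V_r(S,R,w)$ for the value of this position. Then $V_0(S,R,w)=U(w)$. For $r\ge1$, it is the value of the matrix game $M_r(S,R,w)$ whose entry at $(i,j)\in S\times R$ is
\[
P_{i,j}\,V_{r-1}(S-i,R-j,w+1)+(1-P_{i,j})\,V_{r-1}(S-i,R-j,w).
\]
A team that plays optimally in this matrix game at every position is using a subgame perfect equilibrium (SPE) strategy.

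\section{Uniformly random strategies}\label{sec:uniform}

We begin with two situations in which optimal play is easy to describe. The first is a version of Gale's theorem, and we claim no novelty for the averaging idea behind it.

\begin{theorem}[{\cite[Theorem~1]{JTC}}]
If $m=n=T$, then for any $U$ the uniformly random strategies form an SPE.
\end{theorem}

\begin{proof}
At a position with $|S|=|R|=r$, let $F$ be the expected payoff when $S$ and $R$ are paired by a uniformly random bijection. We show by induction on $r$ that the value is $F$. This is clear for $r=0$. For $r\ge1$, the induction hypothesis says that entry $(i,j)$ of $M_r$ is the same expectation conditioned on $i$ being paired with $j$. So every row and every column has average $F$. Hence the value is $F$, and the uniform choice is optimal for both teams.
\end{proof}

\subsection{Transitive strength}

\begin{definition}
Write $A_i\le A_{i'}$ if $P_{i,j}\le P_{i',j}$ for all $j$. Write $B_j\le B_{j'}$ if $P_{i,j}\ge P_{i,j'}$ for all $i$.
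\end{definition}

\begin{theorem}[{\cite[Theorem~2]{JTC}}]\label{thm:transitive}
Let $U$ be monotone. If $A_m\le\cdots\le A_1$, then some SPE strategy of Team~1 fields nobody outside $A_1,\ldots,A_T$. The corresponding statement holds for Team~2.
\end{theorem}

As in~\cite{JTC}, we use backward induction and row domination. We delete one player at a time, so that only the two weakest have to be compared.

\begin{lemma}\label{lem:delete}
Let $U$ be monotone and $A_m\le\cdots\le A_1$. If $|S|>r$ and $z=\max S$, then $V_r(S,R,w)=V_r(S-z,R,w)$. For $r\ge1$, moreover, $M_r(S,R,w)$ is $M_r(S-z,R,w)$ with a weakly dominated row added.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$. After any $A_i$ with $i\ne z$ has played, the induction hypothesis lets us delete $z$. So row $i$ is the same in both matrices.

Let $y=\max(S-z)$. Whichever of $A_y,A_z$ plays, the other has the largest remaining index and can be deleted by the induction hypothesis. So in column $j$, rows $y$ and $z$ are weighted averages of the same two numbers,
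\[
a=V_{r-1}(S-y-z,R-j,w+1),\qquad b=V_{r-1}(S-y-z,R-j,w).
\]
We have $a\ge b$, since an extra win leaves the remaining game tree unchanged and lowers no payoff. The weights on $a$ are $P_{y,j}\ge P_{z,j}$. Hence row $y$ weakly dominates row $z$, and the two values agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transitive}]
With $r\ge1$ rounds left, apply Lemma~\ref{lem:delete} until $r$ rows remain. An optimal mixture of these rows is optimal in the full matrix. They are the $r$ smallest unused indices, and these are at most $T$ because only $T-r$ indices have been used. For Team~2, exchange the teams and note that $t\mapsto-U(T-t)$ is monotone.
\end{proof}

\section{Nontransitive strength}

\begin{definition}
$A_i$ is \emph{dominated} if $P_{i,j}=0$ for all $j$. Given a competition, let $v_k$ be its value after Team~1 adds $k\ge0$ dominated players $A_{m+1},\ldots,A_{m+k}$. We call these players \emph{recruits}.
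\end{definition}

\subsection{How many dominated players are needed}\label{sub:main}

\begin{question}
Up to which $k$ can $v_k$ still increase?
\end{question}

\begin{theorem}[Main theorem]\label{thm:main}
Let $U$ be monotone and nonconstant, and let $d$ be the largest integer in $\{0,\ldots,T-1\}$ with $U(T-d)>U(0)$.
\begin{enumerate}
\item In every competition with $T$ rounds and utility $U$, we have $v_k=v_d$ for all $k\ge d$.
\item In some such competition, we have $v_k<v_d$ for all $0\le k<d$.
\end{enumerate}
\end{theorem}

For $U_E$ we have $d=T-1$, and for $U_M$ we have $d=\lfloor T/2\rfloor$. These two cases give Theorem~4 of~\cite{JTC} in full.

\begin{proof}[Proof of part 1]
Team~1 may ignore extra recruits, so $v_k\ge v_d$. Conversely, recruits are interchangeable, so with $k$ of them Team~1 has an optimal strategy $\sigma$ that uses them in order of index. With only $d$ recruits, follow $\sigma$ until it calls for recruit number $d+1$, and field arbitrary unused players from then on. Whenever this happens, $\sigma$ would have lost more than $d$ rounds and received the lowest payoff $U(0)$. So the change costs nothing, and $v_d\ge v_k$.
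\end{proof}

For part~2 we use the common form of Examples~4 and~5 of~\cite{JTC}.

\begin{example}\label{ex:diag}
Let $m=T$ and $n=T+d$. Let $P_{i,j}=1$ if $i=j\le T$, and $P_{i,j}=0$ otherwise.
\end{example}

Part~2 follows from two claims about Example~\ref{ex:diag}.
\begin{enumerate}
\item[C1.] If $k<d$, then $v_k=U(0)$.
\item[C2.] $v_d>U(0)$.
\end{enumerate}

\begin{proof}[Proof of C1]
In every round Team~2 has more unused players than Team~1. So it has an unused $B_j$ such that Team~1 has no unused player with index $j$. It fields this $B_j$ and wins. Thus Team~1 loses every round.
\end{proof}

\begin{proof}[Proof of C2]
Both teams now have the indices $1,\ldots,n$. Let Team~1 play uniformly at random, against any strategy of Team~2. As long as the teams have chosen equal indices in each round, their sets of unused indices coincide, so they choose equal indices again with probability at least $1/n$. Hence, with probability at least $n^{-T}$, they do so in all $T$ rounds. In that event Team~1 loses only when it fields a recruit, which happens at most $d$ times. No payoff is below $U(0)$, so
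\[
v_d\ \ge\ U(0)+n^{-T}\bigl(U(T-d)-U(0)\bigr)\ >\ U(0).\qedhere
\]
\end{proof}

This completes the proof of the main theorem.

\subsection{How much dominated players can bring}\label{sub:gain}

The gain certified by C2 is tiny. Conjecture~1 of~\cite{JTC} proposes that recruits never gain more than $1$ under $U_E$, or more than $2/3$ under $U_M$. The next example refutes the first bound once $L\ge4$.

\begin{example}\label{ex:gain}
Let $L\ge1$, $m=T=6L$ and $U=U_E$. Team~2 has $5L$ players who always win. In addition, for each set $X$ of $L$ original players of Team~1, it has $L$ \emph{specialists} who always beat the members of $X$ and always lose to the other original players.
\end{example}

\begin{theorem}
In Example~\ref{ex:gain}, $v_{3L}-v_0\ge T/18$.
\end{theorem}

\begin{proof}
Without recruits, Team~2 first fields its $5L$ sure winners. Team~1 is left with a set $X$ of $L$ players, and the specialists for $X$ beat them all. So $v_0=-T/2$.

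With $3L$ recruits, let Team~1 play uniformly at random, and fix a pure strategy of Team~2. Let $x_t$ be the fraction of recruits among Team~1's unused players just before round $t$. Removing a uniformly random player preserves this fraction in expectation, so $(x_t)$ is a martingale with $x_1=1/3$.

Team~2 must field at least $L$ specialists. For $1\le\ell\le L$, let $\tau\le T$ be the round in which it fields the $\ell$-th one. Whether $\tau=t$ is determined by the history before round $t$, so optional stopping gives $\mathbb E[x_\tau]=1/3$. This is the probability that the specialist meets a recruit. Team~1 always chooses from more than $3L$ players, so the specialist meets a member of its own set $X$ with probability at most $1/3$. In all other cases it loses. Thus Team~1 wins at least $L/3=T/18$ rounds in expectation.
\end{proof}

\section{Conclusions}

For a nonconstant monotone utility, the number of dominated players that a team needs in the worst case equals the number of rounds it can lose without falling to its lowest payoff. In the extremal example, this is the number of recruits that makes the two teams equally large. Under $U_E$, the gain from recruits can be linear in $T$. We have not settled the conjectured bound of $2/3$ under $U_M$.

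\end{document}
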